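\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Size-Independent Locking in Strongly Coupled Active Media:\\ A Sharp Threshold for Cohesive Rhythms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider chains and $d$-dimensional cubic lattices of scalar oscillatory and excitable cells with nearest-neighbor sine coupling of strength $K$. The phase velocity of each cell lies between two fixed nonconstant functions $f_-\le f_+$, with $f_+>0$. Let $\rho$ be the harmonic mean of $f_+$ and $m$ the arithmetic mean of $f_-$. We first prove that if $\rho<m$, a single large value of $K$ locks every such lattice, whatever its size and however its cells are arranged. Solutions that start with small differences between neighbors never slip, and in a finite box they either come to rest or converge to a stable 1:1 rhythm. We next show that this condition is sharp for cohesive solutions, those in which neighbors stay close in phase. If $\rho\ge m$ and the cells are drawn independently from a law whose support contains $f_\pm$, then for each large $K$ a large lattice has, with high probability, no cohesive solution. Under an explicit stronger inequality it has no frequency-locked solution of any kind, at any fixed $K$. Finally, for $\rho<m$ and large $K$, the frequency of a random lattice of side $n$ tends to $\rho$. If cells equal to $f_+$ and cells strictly below $f_+$ both have positive probability, the deficit is of order $(\log n)^{-4/(3d)}$.
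\end{abstract}

\section{Introduction}

In many tissues, spontaneously active cells are scattered among cells that fire only when pushed. Each cell is coupled to a few neighbors, and yet the whole tissue keeps one rhythm. Most of the theory for such mixtures assumes all-to-all coupling (see \cite{DN,PM,OS}). Orr and Ermentrout \cite{OE} took up the local problem for two oscillators joined by a chain of excitable cells. In simulations of a long chain, they saw the faster oscillator emit waves that capture the medium and the slower oscillator. They left open what happens when oscillators are embedded in a two-dimensional excitable network. Behind this lies a basic question. Can a fixed coupling strength lock an arbitrarily large active medium, and how different may its cells be?

For uniformly rotating phase oscillators with sine coupling, the answer is no. Strogatz and Mirollo \cite{SM} proved that with independent random frequencies, the probability of locking tends to zero as the lattice grows, in every dimension. An odd coupling cancels inside any block of cells, so a large block with an atypical mean frequency cannot be held by its boundary. A similar argument predicts phase slips in disordered charge-density waves (see \cite{CM}). One way around this obstruction is to correlate the frequencies so that atypical blocks do not occur \cite{hyper}. Another is to use a coupling that is not odd (see \cite{KE,RE} for regular arrays and \cite{SSK,Ost,BT,ME} for random ones). The long-wave equation then contains a term quadratic in the phase gradient, which lets waves raise the local frequency.

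Here we keep the sine coupling and allow any arrangement of cells. We show that the nonuniform rotation of Class I cells is by itself enough to remove the obstruction, and we find how much heterogeneity it can absorb. Our cells have the form of the excitable units of \cite{OE} and may lie on either side of the onset of oscillation. Unlike \cite{OE}, we use one coupling constant, and our oscillators do not rotate uniformly. The heterogeneity is not assumed to be small, and many of the cells may have no limit cycle, so a weak-coupling reduction is not available. The quadratic term of the non-odd theory vanishes in this model.

The threshold compares two averages. An oscillator $\dot\theta=f(\theta)$ runs at the harmonic mean of $f$. A medium of such cells that carries short waves runs at nearly the arithmetic mean of $f$, even if the cells are excitable. For a homogeneous continuum these two limits are known from the work of Cesaroni, Dirr and Novaga \cite{CDN1,CDN2}; waves in a ring model of excitability go back to \cite{ER}. One may therefore hope that a medium locks when the harmonic mean of its fastest cell is below the arithmetic mean of its slowest. The difficulty is to bound the phase differences uniformly over all sizes and arrangements.

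We first obtain this bound, for strong coupling and gently varying initial data. We then prove that the inequality is necessary for cohesive locking of strongly coupled random media, and that a nearby condition rules out all locking. Last, we determine the collective frequency of a random medium. Its finite-size correction has the exponent $4/(3d)$, in place of the usual Lifshitz exponent $2/d$, because the dispersion relation is quartic.

\section{Methods}

Let $d\ge1$, and let $\Lambda$ be the box $\Lambda_n=\{1,\dots,n\}^d$ or all of $\Z^d$. We study
\begin{equation}\label{eq:model}
\dot\theta_x=F_x(\theta):=f_x(\theta_x)+K\sum_{y\sim x}\sin(\theta_y-\theta_x),\qquad x\in\Lambda,
\end{equation}
where $K>0$, the sum is over nearest neighbors in $\Lambda$, and phases are lifted to $\R$. Fix smooth, nonconstant, $2\pi$-periodic functions $f_-\le f_+$ with $f_+>0$. A \emph{medium} is any family of $2\pi$-periodic $C^1$ functions with
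\[
f_-\le f_x\le f_+,\qquad \sup_x\|f_x'\|<\infty .
\]
Here $\|\cdot\|$ is the supremum norm. A cell is oscillatory if $f_x>0$ and excitable if $f_x$ changes sign. In a \emph{random medium}, the $f_x$ are independent and identically distributed, and both $f_-$ and $f_+$ belong to the support of their law in the supremum norm.

Write $\overline g$ for the mean of $g$ over a period, and set
\[
\rho=\Big(\,\overline{1/f_+}\,\Big)^{-1},\qquad m=\overline{f_-}.
\]
Thus $\rho$ is the natural frequency of the fastest cell. For active rotators \cite{SK} and for the saddle-node normal form recalled in \cite{OE}, the condition $\rho<m$ is as follows:
\[
\begin{array}{lll}
f_x=\omega_x-b\cos\theta, & \omega_-\le\omega_x\le\omega_+,\ \ 0<b<\omega_+: & \sqrt{\omega_+^2-b^2}<\omega_-;\\[3pt]
f_x=1-\cos\theta+(1+\cos\theta)p_x, & p_-\le p_x\le p_+,\ \ 0<p_+<1: & 2\sqrt{p_+}<1+p_-.
\end{array}
\]
In both examples $f_+$ is \emph{sinusoidal}, that is, a constant plus a first harmonic.

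A solution is \emph{frequency locked} if $(\theta_x(t)-\theta_y(t))/t\to0$ for all $x,y$. For $0<\gamma<\pi/2$, it is \emph{$\gamma$-cohesive} if, from some time on, all neighboring phases are within $\gamma$ of each other on the circle. Cohesive solutions are frequency locked.

We write $\nabla u_x=(u_{x+e}-u_x)_e$, where $e$ runs over the $d$ coordinate vectors, and $\Delta u_x=\sum_{y\sim x}(u_y-u_x)$. Positive constants $c,C$ depend only on $d$, $f_\pm$, and any angles $\gamma,\gamma'$ that have been fixed. A subscript, as in $C_K$ or $O_K$, marks a further dependence. We use the standard heat kernel bounds on $\Z^d$,
\begin{equation}\label{eq:heat}
\|\nabla e^{t\Delta}g\|\le Ct^{-1/2}\|g\|,\qquad
\|\nabla\nabla e^{t\Delta}g\|\le C\min(1,t^{-1})\|g\|.
\end{equation}
We also use that, for $L\ge1$, the kernel of $e^{L^2\Delta}$ is at least $cL^{-d}$ when $|x-y|_\infty\le L$.

Equation \eqref{eq:model} need not preserve order, so we introduce an auxiliary system that does. For $K\ge1$, let $S$ be the continuous function that equals $\sin r$ for $|r|\le K^{-2/5}$ and has slope one elsewhere. Define $\widetilde F$ by replacing $\sin$ with $S$ in \eqref{eq:model}. The slopes of $S$ lie in $[1/2,1]$, and $|S(r)-r|\le K^{-6/5}/6$. Hence, uniformly in $u$,
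\begin{equation}\label{eq:lin}
\widetilde F_x(u)=f_x(u_x)+K\Delta u_x+O(K^{-1/5}).
\end{equation}
For initial data with bounded gradient, both systems are globally Lipschitz equations on $u(0)+\ell^\infty$. Reflection in the faces of $[\frac12,n+\frac12]^d$ extends a medium and a solution on $\Lambda_n$ to a medium and a solution on $\Z^d$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $D\subset\Z^d$. Suppose that $\dot w_x\le\widetilde F_x(w)$ and $\dot v_x\ge\widetilde F_x(v)$ for $x\in D$ and $0\le t\le t_0$. Suppose also that $w\le v$ at $t=0$ and outside $D$, and that $w-v$ grows at most linearly in $x$, uniformly in $t$. Then $w\le v$ on $[0,t_0]$.
\end{lemma}

\begin{proof}
Put $z=(w-v)_+$. Since $S$ is increasing and Lipschitz, wherever $z_x>0$ its derivative is at most a constant times $\max_{|y-x|\le1}z_y$. Apply Gronwall's inequality to $\sup_xe^{-|x|}z_x$.
\end{proof}

\section{Results}

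We state the three results here and prove them in the subsections that follow.

\begin{theorem}[Locking]\label{thm:lock}
Suppose $\rho<m$. There are $\varepsilon_0,C_0,K_0>0$, depending only on $d$ and $f_\pm$, with the following property. Take any $K\ge K_0$, any $\Lambda$ and any medium, and consider the solutions of \eqref{eq:model} with
\begin{equation}\label{eq:init}
|\theta_x(0)-\theta_y(0)|\le\varepsilon_0K^{-1/2}\qquad\text{for all }x\sim y .
\end{equation}
\begin{enumerate}
\item[(a)] They satisfy $|\theta_x(t)-\theta_y(t)|\le C_0K^{-1/2}$ for all $x\sim y$ and all $t\ge0$.
\item[(b)] On $\Lambda_n$, either all of them are bounded and approach the set of equilibria, or all of them converge to the same periodic orbit $v$. This orbit is orbitally exponentially stable, and $\dot v_x>0$ and $v_x(t+T)=v_x(t)+2\pi$ for every $x$, with a common period $T$.
\item[(c)] The second alternative holds whenever $\Lambda_n$ contains a cube of side $L_0$ on which $f_x=f_+$. Here $L_0$ depends only on $d$, $f_\pm$ and $K$.
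\end{enumerate}
\end{theorem}

By (c), one pacemaker of fixed size makes a medium of any size fire 1:1. For the converse we need one more number,
\[
\rho_*=\sup_{0<\mu\le\min f_+}\ \frac{\mu\,\overline{f_+}}{\overline{f_+}-M(\mu)^2},
\qquad M(\mu)=\overline{\sqrt{f_+-\mu}} .
\]
The denominator is at least $\mu$, by Jensen's inequality.

\begin{theorem}[Failure of locking]\label{thm:fail}
Consider a random medium on $\Lambda_n$.
\begin{enumerate}
\item[(a)] Suppose $\rho\ge m$. There are $\gamma>0$ and $K_1$ such that, for each fixed $K\ge K_1$, the probability that a $\gamma$-cohesive solution exists tends to zero as $n\to\infty$. If $f_+$ is sinusoidal, $\gamma$ may be any angle below $\pi/2$, with $K_1$ depending on $\gamma$.
\item[(b)] Suppose $\rho_*\ge m$. For each fixed $K>0$, the probability that any frequency-locked solution exists tends to zero as $n\to\infty$.
\end{enumerate}
Both probabilities are exponentially small in $n^d$.
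\end{theorem}

For example, let $f_-=1-1.1\cos\theta$, the excitable cell used in \cite{OE}, and let $f_+=\omega_+-1.1\cos\theta$ with $\omega_+>1.1$. The threshold is $\omega_+=\sqrt{2.21}\approx1.487$ in every dimension. The choice $\mu=\omega_+-b$ gives
\[
\rho_*\ge\frac{\omega_+(\omega_+-b)}{\omega_+-8b/\pi^2},
\]
so with $b=1.1$ part (b) already applies when $\omega_+\ge1.51$.

On $\Lambda_n$, let $\Omega_n=\lim_{t\to\infty}\theta_x(t)/t$ be the common frequency of the solutions in Theorem~\ref{thm:lock}.

\begin{theorem}[Frequency]\label{thm:freq}
Suppose $\rho<m$, fix $K\ge K_0$, and consider a random medium.
\begin{enumerate}
\item[(a)] $\Omega_n\to\rho$ in probability. On $\Z^d$, almost surely, every solution with bounded initial data satisfying \eqref{eq:init} has $\theta_x(t)/t\to\rho$ for all $x$.
\item[(b)] Suppose the events $\{f_x=f_+\}$ and $\{f_x<f_+\text{ everywhere}\}$ both have positive probability. Then there are $A_1,A_2>0$, independent of $n$, such that with probability tending to one,
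\[
A_1(\log n)^{-4/(3d)}\le\rho-\Omega_n\le A_2(\log n)^{-4/(3d)} .
\]
\end{enumerate}
\end{theorem}

\subsection{No phase slips below the threshold}

We prove Theorem~\ref{thm:lock}(a). By reflection we may work on $\Z^d$. Let $u$ solve $\dot u=\widetilde F(u)$ with initial data satisfying \eqref{eq:init}. It suffices to prove the bound for $u$. Indeed, for large $K$ we have $C_0K^{-1/2}<K^{-2/5}$, and $u$ then solves \eqref{eq:model}. Put
\[
\sigma=\tfrac12(\rho+m),\qquad \delta=\sigma-\rho=m-\sigma>0 .
\]
For a given site $z$, write $\xi=(x-z)/\sqrt K$. We show that no cell can sustain a frequency above $\sigma$, while a steep outgoing wave runs at least that fast in any medium. Together these facts prevent any cell from getting far ahead of the others.

\medskip\noindent\emph{Step 1: a speed limit.}
Let $U_0$ solve $\rho U_0'=f_+(U_0)$ with $U_0(0)=0$. Then $U_0(s+2\pi)=U_0(s)+2\pi$, $U_0'\ge c$, and $|U_0(s)-s|\le2\pi$. For $\varepsilon_0\le1$, consider
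\[
v_x(t)=U_0\Big(\sigma t+u_z(0)+2\pi+\varepsilon_0\sqrt d\,\sqrt{1+|\xi|^2}\Big).
\]
Its second derivatives in $\xi$ are $O(\varepsilon_0)$, so $|K\Delta v|\le C\varepsilon_0$. By \eqref{eq:lin},
\[
\dot v_x-\widetilde F_x(v)\ge c\delta-C\varepsilon_0-CK^{-1/5}.
\]
Fix $\varepsilon_0$ so that this is positive for all large $K$. Since $v(0)\ge u(0)$, Lemma~\ref{lem:comp} gives
\[
u_z(\tau)\le u_z(0)+\sigma\tau+4\pi+\sqrt d\qquad\text{for all $z$ and all }\tau\ge0 .
\]
Round $\sigma\tau+4\pi+\sqrt d$ up to a multiple $2\pi j$ of $2\pi$, and compare the two solutions $u(\cdot+\tau)$ and $u+2\pi j$. With $C_1=6\pi+\sqrt d$, we obtain
\begin{equation}\label{eq:speed}
u_z(t+\tau)-u_z(t)\le\sigma\tau+C_1\qquad\text{for all $z$ and all }t,\tau\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: an outgoing wave.}
Since $m-f_-$ has mean zero, there is a periodic $V$ with $V''=m-f_-$. For $\beta\ge\sqrt d$ and constants $\alpha,t_0$, set
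\[
w_x(t)=s+\beta^{-2}V(s),\qquad s=\alpha+\sigma(t-t_0)-\beta|\xi| .
\]
On $|\xi|\ge1$, the third derivatives of $w$ in $\xi$ are $O_\beta(1)$. Therefore, for $|\xi|\ge2$,
\[
K\Delta w=V''(s)-\big(1+\beta^{-2}V'(s)\big)\frac{\beta(d-1)}{|\xi|}+O_\beta(K^{-1/2}).
\]
Also $f_x(w)\ge f_-(s)-C\beta^{-2}$ and $\dot w\le\sigma+C\beta^{-2}$. The term $V''$ cancels the oscillating part of $f_-$, leaving
\[
\widetilde F_x(w)-\dot w_x\ge\delta-C\beta^{-2}-\frac{C\beta}{|\xi|}-C_\beta K^{-1/5}.
\]
Choose $\beta$, then $R\ge2$, then $K_0$ so large that the right side is positive for $|\xi|>R$. These choices depend only on $d$ and $f_\pm$.

Fix $t_1>0$ and define the finite number
\[
G=\sqrt K\sup_{0\le t\le t_1}\ \sup_{x\sim y}|u_x(t)-u_y(t)| .
\]
Given $z$ and $t_0\in[0,t_1]$, take $\alpha=u_z(t_0)-C_1-\|V\|-\sqrt d\,RG$. By \eqref{eq:speed},
\[
w_x(t)\le u_z(t)-\sqrt d\,RG-\beta|\xi|\qquad(0\le t\le t_0).
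\]
The right side is at most $u_x(t)$ when $|\xi|\le R$, by the definition of $G$. It is also at most $u_x(t)$ when $t=0$, by \eqref{eq:init}. Lemma~\ref{lem:comp}, with $D=\{|\xi|>R\}$, gives $w(t_0)\le u(t_0)$. Since $x$ and $z$ can be exchanged,
\begin{equation}\label{eq:coarse}
|u_x(t)-u_z(t)|\le\beta\frac{|x-z|}{\sqrt K}+C(1+RG)\qquad\text{for all $x,z$ and }0\le t\le t_1 .
\end{equation}
The unknown $G$ enters the additive constant but not the slope. This allows us to close the estimate.

\medskip\noindent\emph{Step 3: smoothing.}
At a fixed time, put $\ell_x=\inf_z\big(u_z+\beta|x-z|/\sqrt K\big)$. This function has Lipschitz constant $\beta/\sqrt K$, and $\|u-\ell\|\le C(1+RG)$ by \eqref{eq:coarse}. By \eqref{eq:lin}, $\dot u=K\Delta u+g$ with $\|g\|\le C$. For $0<\tau\le t\le t_1$,
\[
u(t)=e^{K\tau\Delta}u(t-\tau)+\int_0^\tau e^{Kr\Delta}g(t-r)\,dr .
\]
Split $u(t-\tau)$ into $\ell$ and the bounded remainder. The heat semigroup does not increase Lipschitz constants, so \eqref{eq:heat} gives
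\[
\sqrt K\,|u_x(t)-u_y(t)|\le\beta+C_2(1+RG)\tau^{-1/2}+C\tau^{1/2}\qquad(x\sim y).
\]
For $t<\tau$, the same formula started at time zero gives the bound $\varepsilon_0+C\tau^{1/2}$. Taking $\tau=(2C_2R)^2$ yields $G\le G/2+C$. The constant does not depend on $t_1$, $K$ or the medium. This proves Theorem~\ref{thm:lock}(a).\qed

\subsection{The locked rhythm}

We prove Theorem~\ref{thm:lock}(b). Once slips are excluded, the argument follows the order-preserving methods developed for sliding states in \cite{Mid,BM}.

The solutions in question also solve the auxiliary system. Comparison with translates by multiples of $2\pi$ shows that any two of them stay a bounded distance apart. So either all are bounded or none is. Equation \eqref{eq:model} is the gradient flow of
\[
\mathcal E(\theta)=-\sum_x\int_0^{\theta_x}f_x-K\sum_{\text{edges }xy}\cos(\theta_x-\theta_y),
\]
so bounded solutions approach the set of equilibria.

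Suppose $\theta$ is unbounded. The function $\mathcal E+\sum_x\overline{f_x}\,\theta_x$ is bounded, $\overline{f_x}\ge m>0$, and the phase differences are bounded. Since $\mathcal E$ decreases, $\theta$ is bounded below. Hence $\theta(\tau)\ge\theta(0)+2\pi$ for some $\tau$, and by comparison $\theta(t+\tau)\ge\theta(t)+2\pi$ for all $t\ge0$.

Let $X$ be the set of locally uniform limits of $\theta(\cdot+t_j)-2\pi n_j$, with $t_j\to\infty$ and $n_j\in\Z$. It is nonempty, and it is closed under time shifts, translations by $2\pi$, and limits. Each $u\in X$ is a solution on all of $\R$, has bounded speed, and satisfies $u(t+\tau)\ge u(t)+2\pi$.

Two ordered solutions on $\R$ of the auxiliary system that touch must coincide. At a contact site their derivatives agree, which forces contact at all neighboring sites, and hence everywhere.

For $u\in X$ and $a\in\{0,2\pi\}$, define the finite number
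\[
T_a=\inf\{r\ge0:\ u(t+r')\ge u(t)+a\ \text{ for all }t\in\R,\ r'\ge r\}.
\]
If $T_a>0$, the bound on the speed implies $\inf_{x,t}\big(u_x(t+T_a)-u_x(t)-a\big)=0$. A limit of translates of $u$ then gives $v\in X$ for which $v(\cdot+T_a)$ and $v+a$ are ordered and touch. Thus $v(\cdot+T_a)=v+a$. For $a=0$ this contradicts the growth of $v$, so every element of $X$ is nondecreasing. For $a=2\pi$ we have $T:=T_a>0$, and we obtain $v\in X$ with $v(t+T)=v(t)+2\pi$.

The variational equation along $v$ has off-diagonal entries $K\cos(v_y-v_x)>0$ on the edges of a connected graph, and zero elsewhere. Its monodromy matrix is therefore strictly positive. This matrix fixes the nonzero, nonnegative vector $\dot v(0)$. By the Perron--Frobenius theorem, $\dot v>0$, the multiplier $1$ is simple, and all other multipliers lie inside the unit circle. So $v$ is orbitally exponentially stable. As $v\in X$, the solution $\theta$ enters its basin and converges to it.

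Finally, two orbits obtained in this way have the same period, because they stay a bounded distance apart. The least time shift that puts one above the other produces a contact, so they are the same orbit.\qed

\subsection{Wave trains}

The remaining results depend on how waves change the frequency of the fastest cells. In this subsection $f=f_+$, and no relation between $\rho$ and $m$ is assumed. We begin with the continuum wave trains studied in \cite{CDN1,CDN2} and derive the estimates that we need.

\begin{lemma}\label{lem:wave}
For each $\kappa\ge0$ there are a number $\nu=\nu(\kappa)$ and a function $U=U(s,\kappa)$ such that, with primes denoting derivatives in $s$,
\begin{equation}\label{eq:wave}
\nu U'=\kappa U''+f(U),\qquad U(0)=0,\qquad U(s+2\pi)=U(s)+2\pi .
\end{equation}
They satisfy $c\le U'\le C$, $\ \nu\le C$, $\ |U(s,\kappa)-U(s,\tilde\kappa)|\le C|\kappa-\tilde\kappa|$, and
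\begin{gather}
|U'-1|+|U''|+|U'''|+|U''''|\le\frac C{1+\kappa},\label{eq:Uder}\\
c\min(\kappa^2,1)\le\nu-\rho\le C\kappa^2.\label{eq:gain}
\end{gather}
\end{lemma}

\begin{proof}
For $\lambda>0$, consider the equation
\begin{equation}\label{eq:P}
\lambda P'(\theta)=1-f(\theta)/P(\theta).
\end{equation}
Its backward period map sends $[\min f,\max f]$ into itself and has derivative $\exp\big(-\int_0^{2\pi}f/(\lambda P^2)\big)<1$. So there is a unique periodic solution with values in this interval, and it is smooth in $\lambda>0$.

Let $\mathcal Ly=\lambda y'-fy/P^2$. Evaluating at the extrema of a periodic $y$ shows that $\|y\|\le C\|\mathcal Ly\|$, uniformly in $\lambda$. Differentiating \eqref{eq:P} $j$ times expresses $\mathcal LP^{(j)}$ through derivatives of $f$ and lower derivatives of $P$. Thus $P',P'',P'''$ are uniformly bounded. Since $\lambda P^{(j)}=(1-f/P)^{(j-1)}$, they are in fact $O(1/(1+\lambda))$. Also $\mathcal L\,\partial_\lambda P=-P'$, so $\partial_\lambda P$ is bounded. As $P-f=\lambda PP'=O(\lambda)$, we may set $P=f$ at $\lambda=0$.

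Define $\nu=(\overline{1/P})^{-1}$ and $\kappa=\lambda\nu^2$, and let $\nu U'=P(U)$ with $U(0)=0$. Then $\kappa U''=\lambda PP'=P-f$, which is \eqref{eq:wave}. The bounds on $P$ give those on $U'$ and $\nu$, the estimate \eqref{eq:Uder}, and Lipschitz dependence of $U$ on $\lambda$.

To pass from $\lambda$ to $\kappa$, put $Z=P+2\lambda\partial_\lambda P$. Then $\mathcal LZ=-\lambda P'-f/P=-1$, so $Z\ge\min(P^2/f)\ge c$. Consequently $d\kappa/d\lambda=\nu^3\,\overline{Z/P^2}\ge c$, and $\lambda$ is a Lipschitz function of $\kappa\in[0,\infty)$.

Dividing \eqref{eq:P} by $P$ and averaging gives $\overline{1/P}=\overline{f/P^2}$. Therefore
\[
\frac1\rho-\frac1\nu=\overline{\Big(\frac1f-\frac2P+\frac f{P^2}\Big)}=\overline{\Big(\frac{(P-f)^2}{fP^2}\Big)} .
\]
So $\nu-\rho$ is comparable to $\|P-f\|_{L^2}^2$, which is $O(\lambda^2)$. In the other direction, Wirtinger's inequality and $P-f=\lambda PP'$ give
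\[
0<\|f-\overline f\|_{L^2}\le\|f-P\|_{L^2}+\|P'\|_{L^2}\le(1+C/\lambda)\|P-f\|_{L^2}.
\]
Since $\kappa$ is comparable to $\lambda$, this proves \eqref{eq:gain}.
\end{proof}

We now put these waves on the lattice and let the wave vector vary, in the spirit of the perturbed test function method \cite{Ev}. For $k\in\R^d$ define
\[
\kappa(k)=2K\sum_e\cos k_e\,(1-\cos k_e).
\]
For $|k|_\infty\le\gamma'<\pi/2$, this is comparable to $K|k|^2$ and equals $K|k|^2+O(K|k|^4)$. Given $h:\Z^d\to\R$ and $s\in\R$, set
\begin{equation}\label{eq:ansatz}
k_x=\nabla h_x,\qquad H_x=\max_{y\sim x}|k_y-k_x|,\qquad
w_x=U\big(s+h_x,\kappa(k_x)\big),\qquad U_x'=\partial_sw_x .
\end{equation}

\begin{lemma}[Quartic phase equation]\label{lem:phase}
There is $\gamma'\in(0,\pi/2)$ such that the following holds for all sufficiently large $K$. If $|k_x|_\infty\le\gamma'$ for all $x$, then
\begin{equation}\label{eq:phase}
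f(w_x)+K\sum_{y\sim x}\sin(w_y-w_x)=(\rho+K\Delta h_x)U_x'+\Gamma_x+O_K\big((|k_x|+H_x)H_x\big),
\end{equation}
where $c|k_x|^4\le\Gamma_x\le C_K|k_x|^4$. Moreover,
\begin{equation}\label{eq:slope}
|(w_y-w_x)-(h_y-h_x)|\le CK^{-1/2}+C_KH_x\qquad(y\sim x).
\end{equation}
If $f$ is sinusoidal, $\gamma'$ may be any angle in $(0,\pi/2)$.
\end{lemma}

\begin{proof}
First fix $k$, and write $\kappa=\kappa(k)$ and $U=U(\cdot,\kappa)$. Put
\[
A(s,k)=K\sum_e\sum_\pm\sin\big(U(s\pm k_e)-U(s)\big),\qquad \Gamma(s,k)=f(U)+A-\rho U'.
\]
By \eqref{eq:wave}, $\Gamma=(\nu-\rho)U'+E$, where $E=A-\kappa U''$.

The function $\varphi(r)=\sin(U(s+r)-U(s))-\sin r$ has $\varphi(0)=0$ and $\varphi''(0)=U''(s)$. By \eqref{eq:Uder}, $|\varphi''''|\le C/(1+\kappa)$ for $|r|\le2$. Since $A=K\sum_e(\varphi(k_e)+\varphi(-k_e))$, Taylor's formula gives
\[
|E|\le CK|k|^4/(1+\kappa).
\]
With \eqref{eq:gain}, this proves $\Gamma\le C_K|k|^4$. For $|k|_\infty\le1$, treating $\kappa\le1$ and $\kappa\ge1$ separately, it also gives
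\[
|E|\le C(K^{-1}+|k|^2)\min(\kappa^2,1).
\]
Hence there is $\gamma_0>0$ such that $\Gamma\ge c\min(\kappa^2,1)\ge c|k|^4$ whenever $|k|_\infty\le\gamma_0$ and $K$ is large. For general $f$ we take $\gamma'=\gamma_0$.

Now let $f$ be sinusoidal and $\gamma_0\le|k|_\infty\le\gamma'$, so that $\kappa$ is comparable to $K$. Put $Y=f-\overline f$, so $Y''=-Y$. By \eqref{eq:wave} and \eqref{eq:Uder}, $\kappa U''=\nu-f(s)+O(1/\kappa)$. Since $U''$ has mean zero, $\kappa U''=-Y+O(1/\kappa)$. Integrating twice,
\[
U(s)=s+\text{const}+Y(s)/\kappa+O(\kappa^{-2}).
\]
Because $Y(s+r)+Y(s-r)=2Y(s)\cos r$, it follows that
\[
A=-\frac{2K}\kappa\sum_e\cos k_e\,(1-\cos k_e)\,Y(s)+O(K/\kappa^2)=-Y(s)+O(1/K).
\]
Thus $E=O(1/K)$, while $(\nu-\rho)U'\ge c$. The lower bound on $\Gamma$ therefore holds in this range too, for large $K$.

Finally, let $k$ vary, and put $s_x=s+h_x$ and $\Gamma_x=\Gamma(s_x,k_x)$. For $y\sim x$ we have $|\kappa(k_y)-\kappa(k_x)|\le C_K(|k_x|+H_x)H_x$. So replacing $\kappa(k_y)$ by $\kappa(k_x)$ in $w_y$ causes an admissible error. Next,
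\[
s_{x+e}=s_x+k_{x,e},\qquad s_{x-e}=s_x-k_{x,e}+\zeta_e,\qquad \zeta_e=k_{x,e}-k_{x-e,e},
\]
where $|\zeta_e|\le H_x$ and $\sum_e\zeta_e=\Delta h_x$. The derivative of $r\mapsto\sin(U(s_x+r)-U(s_x))$ is $U_x'+O(|r|)$. The coupling term at $x$ thus equals $A(s_x,k_x)+KU_x'\Delta h_x$, up to the error in \eqref{eq:phase}. This proves \eqref{eq:phase}.

The same replacement, together with \eqref{eq:Uder}, bounds the left side of \eqref{eq:slope} by $C|k_x|/(1+\kappa(k_x))+C_KH_x$. The first term is at most $CK^{-1/2}$.
\end{proof}

\subsection{A patch of fast cells}

A large patch of fast cells cannot be slowed much by its surroundings unless cohesion is lost.

\begin{lemma}\label{lem:fast}
Let $\gamma'$ be as in Lemma~\ref{lem:phase}, let $0<\gamma<\gamma'$, and let $K$ be sufficiently large. There are $C_K$ and $C_3$ such that the following holds for $0<\varepsilon\le1$. If $f_x\ge f_+-\varepsilon$ on a cube in $\Lambda$ of side at least $C_K\varepsilon^{-3/4}$, then every $\gamma$-cohesive solution of \eqref{eq:model} satisfies
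\[
\liminf_{t\to\infty}\theta_x(t)/t\ge\rho-C_3\varepsilon\qquad\text{for all }x\in\Lambda .
\]
\end{lemma}

\begin{proof}
We build a subsolution that is flat at the center of the cube and steeper than $\gamma$ at its faces. Let $\gamma_1=(\gamma+\gamma')/2$, and let $a\in(0,1]$ be small, depending on $K$ but not on $\varepsilon$. Define
\[
q_0=0,\qquad q_{j+1}=q_j+a(q_j^4+\varepsilon),
\]
up to the first index $J$ with $q_J\ge\gamma_1$. For small $a$ we have $q_J\le\gamma'$. Since $q_{j+1}^4+\varepsilon\le C(q_j^4+\varepsilon)$ for $j<J$,
\[
caJ\le\int_0^{q_J}\frac{dq}{q^4+\varepsilon}\le C\varepsilon^{-3/4}.
\]
After a translation, we may therefore assume that the given cube contains $Q=\{|x|_\infty\le J+1\}$.

Extend the sequence by $q_j=q_J$ for $j>J$ and $q_{-j}=-q_j$. Let $h$ be a sum of functions of one coordinate with $\nabla h_x=-(q_{x_1},\dots,q_{x_d})$, and define $w$ by \eqref{eq:ansatz}. Then $H_x\le a(|k_x|^4+\varepsilon)$ and $|\Delta h_x|\le dH_x$. At interior sites of $Q$, equation \eqref{eq:phase} gives, for small $a$ and a suitable $C_3$,
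\[
F_x(w)\ge\rho U_x'+c|k_x|^4-C_Ka(|k_x|^4+\varepsilon)-\varepsilon\ge\rho U_x'-2\varepsilon>(\rho-C_3\varepsilon)U_x' .
\]
With $s=(\rho-C_3\varepsilon)t-s_0$, this says that $\dot w_x<F_x(w)$.

Take $K$ large and then $a$ small in \eqref{eq:slope}. Then $|w_y-w_x|<\pi/2$ for all neighbors. Each boundary site $x$ of $Q$ has a neighbor $y\in Q$ with $h_y-h_x=q_J\ge\gamma_1$, and for this neighbor $w_y-w_x>\gamma$.

Suppose $\theta$ is $\gamma$-cohesive from time $t_0$ on. Since $4\gamma<2\pi$, the phase does not wind around any lattice square. We may thus add constant multiples of $2\pi$ to the $\theta_x$ so that $|\theta_y-\theta_x|\le\gamma$ for neighbors in $Q$ and all $t\ge t_0$.

Choose $s_0$ so that $w<\theta$ on $Q$ at time $t_0$, and suppose there is a first contact, at a site $x$. At that time $w_y-w_x\le\theta_y-\theta_x\le\gamma$ for all neighbors $y\in Q$, so $x$ is an interior site. Since the sine is increasing on $[-\pi/2,\pi/2]$,
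\[
\dot\theta_x=F_x(\theta)\ge F_x(w)>\dot w_x ,
\]
which is impossible at a first contact. Hence $\theta>w$ on $Q$ for all $t\ge t_0$. This proves the claim on $Q$, and cohesion extends it to $\Lambda$.
\end{proof}

Fix one such $\gamma$, and enlarge $K_0$ so that Lemma~\ref{lem:fast} applies and $C_0K^{-1/2}\le\gamma$ for $K\ge K_0$. The solutions of Theorem~\ref{thm:lock} are then $\gamma$-cohesive. Taking $\varepsilon<\min(1,\rho/C_3)$ proves Theorem~\ref{thm:lock}(c).

\subsection{A patch of slow cells and the failure of locking}

The next estimates use only the oddness and the gradient structure of the coupling. They require neither cohesion nor large $K$.

\begin{lemma}\label{lem:avg}
Let $K>0$, and let $\theta$ be a solution with $\theta_x(t_j)/t_j\to\Omega$ for all $x$, along some sequence $t_j\to\infty$. Let $Q\subset\Lambda$ be a cube of side $L$, let $\eta\ge0$, and suppose that $r=\eta+1/L$ is sufficiently small, depending on $d$, $f_\pm$ and $K$.
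\begin{enumerate}
\item[(a)] If $\|f_x-f_-\|\le\eta$ on $Q$, then $(1+c_K)\Omega^2\le m\Omega+C_Kr$.
\item[(b)] If $\|f_x-f_+\|\le\eta$ on $Q$ and $0<\mu\le\min f_+$, then $\Omega\big(\overline{f_+}-M(\mu)^2\big)\ge\mu\overline{f_+}-C_Kr$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be $f_-$ in case (a) and $f_+$ in case (b). On $Q$,
\begin{equation}\label{eq:near}
\dot\theta_x=f(\theta_x)+g_x+O(\eta),\qquad g_x=K\sum_{y\sim x}\sin(\theta_y-\theta_x).
\end{equation}
All speeds are $O_K(1)$. Let $\av{\cdot}$ denote the limit of the average over $Q\times[0,t_j]$. We pass to a subsequence so that the finitely many averages below exist. For continuous periodic $\psi$, we have $\av{\psi(\theta)\dot\theta}=\Omega\overline\psi$.

Edges inside $Q$ cancel in $\sum_{x\in Q}g_x$. In $\sum_{x\in Q}g_x\dot\theta_x$ they contribute the time derivative of a bounded function. Only $O(L^{d-1})$ edges leave $Q$. Averaging \eqref{eq:near}, and its product with $\dot\theta_x$, therefore gives
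\begin{equation}\label{eq:ids}
\av{f(\theta)}=\Omega+O_K(r),\qquad \av{\dot\theta^2}=\Omega\overline f+O_K(r).
\end{equation}

(a) Put $B=\av{(\dot\theta-\Omega)^2}^{1/2}$, so that $B^2=\Omega(m-\Omega)+O_K(r)$. Let $\Phi$ be periodic with $\Phi'=f-m$. Multiply \eqref{eq:near} by $\Phi'(\theta_x)\dot\theta_x$ and average. Since $\av{\Phi'(\theta)\dot\theta}=0$, the left side is
\[
\av{\Phi'(\theta)\dot\theta(\dot\theta-\Omega)}=O_K(B).
\]
The first term on the right is $\Omega\,\overline{(f-m)^2}$. After integration by parts in time, the second is $-\av{\Phi(\theta)\dot g}$. This is $O_K(B+1/L)$, because $|\dot g_x|\le K\sum_{y\sim x}|\dot\theta_y-\dot\theta_x|$. As $f$ is nonconstant, we conclude that $|\Omega|\le C_K(B+r)$. Squaring gives (a).

(b) By \eqref{eq:ids}, $\Omega\ge\frac12\min f$ for small $r$. The Cauchy--Schwarz inequality gives
\[
\Omega^2M(\mu)^2=\av{\dot\theta\sqrt{f(\theta)-\mu}\,}^2\le\av{\dot\theta^2}\av{f(\theta)-\mu}=\Omega\overline f\,(\Omega-\mu)+O_K(r).
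\]
Divide by $\Omega$ and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Fix $K$. Suppose $\Lambda_n$ contains two cubes of side $L$, with $\|f_x-f_+\|\le\eta$ on one and $\|f_x-f_-\|\le\eta$ on the other. A frequency-locked solution has a common limit $\Omega$ along some sequence of times, as in Lemma~\ref{lem:avg}. Below, $o(1)$ refers to $\eta\to0$ and $L\to\infty$, uniformly in $n$, the medium and the solution.

Put $\hat\rho=\rho$ in case (a) and $\hat\rho=\rho_*$ in case (b). Then $\hat\rho>0$ and $m\le\hat\rho$. The fast cube forces
\[
\Omega\ge\hat\rho-o(1).
\]
In case (a) this holds for $\gamma$-cohesive solutions and large $K$, by Lemma~\ref{lem:fast}. In case (b) it holds for all frequency-locked solutions, by Lemma~\ref{lem:avg}(b). The slow cube, by Lemma~\ref{lem:avg}(a), then forces
\[
(1+c_K)\Omega\le m+o(1)\le\hat\rho+o(1).
\]
For some fixed $\eta>0$ and $L$, these two inequalities are incompatible.

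A given cube has a positive probability of being of each type, since $f_\pm$ lie in the support of the law. The box $\Lambda_n$ contains $\lfloor n/L\rfloor^d$ disjoint cubes. The probability that one of the types is missing is thus exponentially small in $n^d$.
\end{proof}

\subsection{The frequency of a random medium}

We prove Theorem~\ref{thm:freq}. In this subsection, constants may also depend on the law of $f_x$.

For (a), the spatially constant function $U_0(\rho t+s_0)$ is a supersolution of the auxiliary system. So bounded initial data give $\limsup\theta_x(t)/t\le\rho$. For each $\varepsilon>0$, a cube as in Lemma~\ref{lem:fast} exists almost surely in $\Z^d$, and with probability tending to one in $\Lambda_n$. This gives the matching lower bound.

For the upper bound in (b), let $L=\lfloor(c\log n)^{1/d}\rfloor$, with $c$ so small that $f_x=f_+$ on a given cube of side $L$ with probability at least $n^{-1/2}$. With probability tending to one, this happens on one of $\lfloor n/L\rfloor^d$ disjoint cubes. Lemma~\ref{lem:fast} then gives $\rho-\Omega_n\le C_KL^{-4/3}$.

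For the lower bound, choose $\eta>0$ such that the event $\{f_x\le f_+-\eta\}$ has probability $\pi_0>0$, and let $\chi_x$ be its indicator. Now take $L=\lceil(C\log n)^{1/d}\rceil$ with $C$ large. By Hoeffding's inequality and a union bound, with probability tending to one every cube of side $L$ in $\Lambda_n$ has at least $\pi_0L^d/2$ sites with $\chi_x=1$. Extend the medium and $\chi$ to $\Z^d$ by reflection. The lower bound on the heat kernel gives $e^{L^2\Delta}\chi\ge c_0>0$ everywhere.

For a small constant $a>0$, set
\[
\varepsilon=aL^{-4/3},\qquad h=-\varepsilon\int_0^{L^2}e^{t\Delta}\chi\,dt .
\]
Then $h$ is bounded, and
\[
\Delta h=\varepsilon(\chi-e^{L^2\Delta}\chi)\le\varepsilon(\chi-c_0).
\]
By \eqref{eq:heat}, $|k_x|\le C\varepsilon L=CaL^{-1/3}$ and $H_x\le C\varepsilon\log L$. In particular, $|k_x|^4\le Ca^3\varepsilon$. For $w$ as in \eqref{eq:ansatz} and large $n$, equation \eqref{eq:phase} yields
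\[
F_x(w)\le(\rho-Kc_0\varepsilon)U_x'+\chi_x(K\varepsilon U_x'-\eta)+C_K\big(a^3+aL^{-1/3}\log L\big)\varepsilon .
\]
Choose $a$ small, and then $n$ large. The middle term is nonpositive, and we obtain
\[
F_x(w)\le(\rho-c_0\varepsilon/2)U_x' .
\]
Neighboring values of $w$ differ by $O_K(L^{-1/3})$, so $\widetilde F(w)=F(w)$ for large $n$. Hence $w$, with $s=(\rho-c_0\varepsilon/2)t+s_0$, is a supersolution of the auxiliary system. For large $s_0$ it starts above $\theta$. Lemma~\ref{lem:comp} gives $\rho-\Omega_n\ge\frac12c_0aL^{-4/3}$, which completes the proof.\qed

\section{Discussion}

We have shown that, at strong coupling, one inequality decides whether an arbitrarily large lattice with cells ranging between $f_-$ and $f_+$ is sure to admit a cohesive state. The natural frequency of the fastest cell must be less than the mean drive of the slowest. The dimension and the proportions of the cell types do not enter. Below this threshold, a large random medium runs at nearly the frequency of its fastest cells. This is a rigorous counterpart, in every dimension, of the leading oscillator seen numerically in \cite{OE}. For active rotators with $\omega_->0$, the condition is $\omega_+^2-\omega_-^2<b^2$. The allowed heterogeneity therefore vanishes as $b\to0$, in agreement with \cite{SM}.

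Equation \eqref{eq:phase} explains the exponent in Theorem~\ref{thm:freq}. In a fast patch of size $L$, the curvature term $|k|/L$ balances $|k|^4$, which costs a frequency of order $L^{-4/3}$. The largest such patch has $L$ of order $(\log n)^{1/d}$. A quadratic term, as in \cite{SSK,BT,ME}, would give $L^{-2}$ instead.

Several questions remain. When $\rho_*<m\le\rho$, we have excluded only cohesive solutions at strong coupling. Locked states with large local phase differences, such as arrays of spiral waves, are not ruled out there. For the same reason, Theorem~\ref{thm:lock} makes no claim about initial data that contain spirals. A uniformly rotating cell $f_x\equiv\omega$ forces $m\le\omega\le\rho$, so the rigid oscillators of \cite{OE} lie outside Theorem~\ref{thm:lock}, as do the unequal coupling constants used there. Finally, our outgoing wave relies on the geometry of a box. It would be interesting to know which irregular tissues have the same threshold.

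\end{document}
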